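\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\g}{\gamma}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks

\title{The Limit of Operator Shifting for Model-based Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator shifting lowers the residual error of a model-based value estimate by rescaling it. We determine how much error any method can remove. Let $Av=b$ be the Bellman equation, with $N$ states and horizon $H=1/(1-\g)$, and let $\hat A,\hat b$ be estimated from $n$ samples per state. We prove that no estimator has a locally averaged squared residual below $(1-o(1))\min_x\E\|\hat Ax-\hat b\|^2$, and that an explicit matrix-valued shift attains this value on every instance up to a factor $1+o(1)$. Both statements hold as $n/H^2\to\infty$, uniformly in $N$. The best scalar shift misses the limit by a factor of order $1+NH^2/n$ in the worst case. We also construct an example showing that no estimator stays within a constant factor of the limit when $n\ll H^2$.
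\end{abstract}

\section{Introduction}

In model-based reinforcement learning, a policy is evaluated by fitting a transition model to data and solving the Bellman equation of the fitted model. The result satisfies the true Bellman equation only approximately. This paper asks how small the residual in the true equation can be made by processing the same data differently.

Fix a policy in a Markov decision process with $N$ states and discount factor $\g\in(0,1)$. Let $P$ be the induced transition matrix and $b$ the expected reward vector. The value function $v$ solves
\begin{equation}
Av=b,\qquad A=I-\g P.
\end{equation}
From $n$ samples per state one forms $\hat P$, $\hat b$ and $\hat A=I-\g\hat P$. The naive estimate is $\hat v=\hat A^{-1}\hat b$. The error of an estimator $\check v$ in the residual norm is
\begin{equation}\label{eq:mse}
\MSE(\check v)=\E\|A\check v-b\|_2^2 .
\end{equation}

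Operator shifting, due to Etter and Ying \cite{EY1,EY2}, replaces $\hat A^{-1}$ by $\hat A^{-1}-\beta\hat K$. Tang, Ying and Zhu \cite{TYZ} brought it to policy evaluation with $\hat K=\hat A^{-1}$, which gives the estimate $\varepsilon\hat v$ for a scalar $\varepsilon$. They approximated the best $\varepsilon$ to second order and bounded the approximation in the residual norm. They also showed that, on a fixed instance, it removes a fraction $O(1/n)$ of the error. This leaves open whether the gain is small because the naive estimate is nearly optimal or because a scalar shift is too restrictive. We show that the answer is decided by the quantity
\begin{equation}\label{eq:benchmark}
\cR(P,b)=\min_{x\in\R^N}\E\|\hat Ax-\hat b\|_2^2 .
\end{equation}
Here $x$ is deterministic, so the roles of the two models are reversed. In \eqref{eq:mse} one knows the estimated equation and is scored on the true one. In \eqref{eq:benchmark} one knows the true equation and is scored on the estimated one.

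\paragraph{Contributions.}
Let $H=1/(1-\g)$ and $\delta=H/\sqrt n$. All constants below are absolute. The first three statements assume that $\delta$ is below an absolute constant, and place no condition on $N$, $P$ or $b$.
\begin{itemize}
\item We prove that every estimator has average error at least $(1-O(\delta))$ times the average of $\cR$, under an explicit prior centered at any given instance (Theorem \ref{thm:lower}).
\item We prove that a matrix-valued shift with no tuning parameter has error at most $(1+O(\delta))\cR(P,b)$ on every instance (Theorem \ref{thm:upper}). The lower bound is therefore sharp, including its leading constant.
\item For $\g\ge1/2$, the largest factor by which the best scalar shift exceeds $\cR$ is of order $1+N\delta^2$ (Theorem \ref{thm:gap}). On one family of chains with rewards in $\{0,1\}$, the optimal factor of \cite{TYZ} removes at most a fraction $\delta^2/4$ of the error, while the fraction removed by the matrix shift tends to one as $N\to\infty$.
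\item The sample size $n\gtrsim H^2$ is necessary. If $\g\delta\ge1$, every estimator has error at least $(\g\delta/6)\cR$ on some instance (Theorem \ref{thm:threshold}).
\end{itemize}

\paragraph{Related work.}
Instance-dependent lower bounds for the value error $\check v-v$ are known in the $\ell_\infty$ norm \cite{PW,KPRWJ} and in weighted $\ell_2$ norms \cite{LLP,DWW}. They are expressed through the variance of the empirical Bellman equation at the true solution. In the residual norm the corresponding quantity is $\E\|\hat Av-\hat b\|_2^2$, the value of \eqref{eq:benchmark} at $x=v$. Classical asymptotic theory gives this as the limit when the instance is fixed and $n\to\infty$. Our results show that it can be beaten by an unbounded factor when $N$ grows, and they identify the quantity that replaces it.

The closest upper bound that we know is due to \'Avila Pires and Szepesv\'ari \cite{PS}. For a norm-penalized estimator they bound $\|A\check v-b\|_2$ by $\inf_x\{\|Ax-b\|_2+2\Delta_A\|x\|\}+2\Delta_b$, where $\Delta_A$ and $\Delta_b$ are high-probability bounds on the operator norm of $\hat A-A$ and the norm of $\hat b-b$. In the tabular model, Theorem \ref{thm:upper} replaces the operator norm by the exact variance of $(\hat A-A)x$, has leading constant one, and comes with a matching lower bound.

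Several ingredients are standard. The objective \eqref{eq:benchmark} is that of stochastic robust least squares \cite[\S6.4.1]{BV}, and a quantity of the same form is the irreducible loss in prediction from noisy covariates \cite{DPR}. Our variance penalty is $1/n$ times the one implicit in Baird's residual algorithm run with a single next state \cite{Baird}. Dirichlet priors on transitions and second-order expansions of value estimates appear in \cite{DFA,MSST}. Our proofs use the leave-one-out method \cite{EBBLY,PW} and the device of making one state absorbing \cite{AKY}.

\paragraph{Contents.}
Section \ref{sec:main} states the lower bound and the results on its sharpness. Section \ref{sec:alg} gives the algorithm and two extremal examples. Section \ref{sec:proofs} contains the proofs, apart from a moment computation that is in the appendix.

\section{The Limit of Operator Shifting}\label{sec:main}

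\subsection{Problem setup.}
Write $p_i^\top$ and $a_i^\top$ for the rows of $P$ and $A$. We use the sampling model of \cite{TYZ}.
\begin{itemize}
\item[] \textbf{Assumption 1}: The vectors $n\hat p_i$ are independent and multinomial with parameters $(n,p_i)$. The vector $\hat b$ is independent of $\hat P$, has mean $b$, and satisfies $s:=\tr\cov[\hat b]<\infty$.
\end{itemize}
From now on $\|\cdot\|$ is the Euclidean norm, and $\|x\|_S^2=x^\top Sx$ for $S\succeq0$. The symbols $c_0$ and $c$ denote sufficiently large absolute constants, and $\lesssim$ and $O(\cdot)$ hide absolute constants only. For a probability vector $p$, let $\Sigma(p)=\diag(p)-pp^\top$. Define
\begin{equation}\label{eq:CG}
C_i=\frac{\g^2}{n}\Sigma(p_i),\qquad C=\sum_{i=1}^NC_i,\qquad G=A^{-\top}CA^{-1}.
\end{equation}
This $G$ is the matrix of the same name in \cite{TYZ}, for the residual norm.

\begin{lemma}\label{lem:form}
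Under Assumption 1, $\cR(P,b)=R(P,b)+s$, where
\begin{equation}\label{eq:R}
R(P,b):=\min_x\big\{\|Ax-b\|^2+\|x\|_C^2\big\}=b^\top G(I+G)^{-1}b .
\end{equation}
\end{lemma}

For comparison, the leading term of $\MSE(\hat v)$ in the expansion of \cite{TYZ} is $b^\top Gb+s$. The two expressions are close if $G$ is small. However, $G$ is a sum over $N$ states, and it can have eigenvalues of order $N\delta^2$.

\subsection{Lower bound for all estimators.}
At a single instance the constant estimator $v$ has no error, so a lower bound must average over nearby instances. Suppose that $\hat b_i\sim\mathcal N(b_i,\sigma_i^2/n)$ independently, where the $\sigma_i\ge0$ are known. Known rewards are the case $\sigma_i=0$. Given a center $(P^0,b^0)$ and a real number $m>0$, let $\Pi_m$ be the prior under which
\begin{equation}
p_i\sim\mathrm{Dirichlet}(mp_i^0),\qquad b_i\sim\mathcal N(b_i^0,\sigma_i^2/m),
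\end{equation}
all independently. Zero entries of $P^0$ stay zero. The prior is local in the sense that each $p_i^\top x$ and each $b_i$ fluctuates about as much as an average of $m$ samples from the center.

\begin{theorem}\label{thm:lower}
Let $c_0H^2\le m\le n$. For every $N$, every center $(P^0,b^0)$, and every estimator $\check v$, which may depend on $\Pi_m$,
\begin{align}
\E_{\Pi_m}\MSE(\check v)&\ge\big(1-c\sqrt{m/n}\big)\,\E_{\Pi_m}\cR(P,b),\label{eq:low1}\\
\E_{\Pi_m}\cR(P,b)&\ge\big(1-cH\sqrt n/m\big)\,\cR(P^0,b^0).\label{eq:low2}
\end{align}
\end{theorem}

The choice $m=c_0H^2$ gives the factor $1-O(\delta)$ in \eqref{eq:low1}. For small $\delta$ one can also take $m=(Hn)^{2/3}$, which gives a bound in terms of the center alone:
\begin{equation}\label{eq:low3}
\E_{\Pi_m}\MSE(\check v)\ge\big(1-O(\delta^{1/3})\big)\,\cR(P^0,b^0).
\end{equation}

\subsection{Upper bound for the matrix shift.}
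Let $\hat C$ and $\hat G$ be given by \eqref{eq:CG} with $\hat P$ in place of $P$. Define
\begin{equation}\label{eq:est}
\tilde v=\hat A^{-1}(I+\hat G)^{-1}\hat b=\operatorname*{argmin}_x\big\{\|\hat Ax-\hat b\|^2+\|x\|_{\hat C}^2\big\}.
\end{equation}
This is the operator shift with $\beta=1$ and $\hat K=\hat A^{-1}\hat G(I+\hat G)^{-1}$.

\begin{theorem}\label{thm:upper}
Suppose that Assumption 1 holds and $n\ge c_0H^2$. For every $N$, $P$ and $b$,
\[
\MSE(\tilde v)\le(1+c\delta)\,\cR(P,b).
\]
\end{theorem}

The bound has no additive remainder and no logarithm of $N$. In particular, it applies when most transitions of positive probability are never observed.

\subsection{Lower and upper bounds for the scalar shift.}
The next result measures the distance between scalar shifts and the limit. Its lower bound allows $\varepsilon$ to depend on both the data and the true model, so it covers the oracle and the data-driven factors of \cite{TYZ}.

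\begin{theorem}\label{thm:gap}
Suppose that Assumption 1 holds and $n\ge c_0H^2$.
\begin{itemize}
\item[(a)] Every instance satisfies $\MSE(\hat v)\le c\,(1+N\delta^2)\,\cR(P,b)$.
\item[(b)] For every $N\ge4$ there is an instance with known rewards in $\{0,1\}$ such that
\[
\E\min_{\varepsilon\in\R}\|\varepsilon A\hat v-b\|^2\ge\frac{1+\g^2N\delta^2}{270}\,\cR(P,b)>0 .
\]
\end{itemize}
\end{theorem}

Finally, the order of the sample size in Theorem \ref{thm:upper} cannot be lowered by changing the estimator.

\begin{theorem}\label{thm:threshold}
Let $n\le\g^2H^2$. There are a state space and a known reward vector $b$ with entries in $\{-1,0,1\}$ such that, for every estimator $\check v$, some $P$ satisfies
\[
\MSE(\check v)\ge1,\qquad \cR(P,b)\le\frac{6\sqrt n}{\g H}.
\]
\end{theorem}

\begin{remark}
Large gains are not available everywhere. If $P^0$ is doubly stochastic, then at $P^0$ one has $\|A^{-1}\|\le H$ and $C\preceq I/n$, so $G\preceq\delta^2I$. By \eqref{eq:low3}, no estimator improves on $(b^0)^\top Gb^0+s$ around such a center by more than a fraction $O(\delta^{1/3})$, however large $N$ is.
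\end{remark}

\begin{remark}
All statements concern the residual norm. The matrix shift may accept a large residual at a few states in order to stabilize many others, so it need not reduce $\|\tilde v-v\|$. We do not claim that the rates $\delta$ and $\delta^{1/3}$ in the correction factors are optimal.
\end{remark}

\section{Practical algorithm}\label{sec:alg}

\subsection{Algorithm.}
By the second form in \eqref{eq:est}, computing $\tilde v$ takes one positive definite solve. It needs neither $\hat A^{-1}$ nor an estimate of $\cov[\hat b]$. A direct solve costs $O(N^3)$, as does the algorithm of \cite{TYZ}. Since $\hat P$ has at most $nN$ nonzero entries, one conjugate gradient step costs $O(nN)$ if the products below are kept in factored form.

\begin{algorithm}[ht]
\caption{Matrix-valued operator shifting}
\begin{algorithmic}[1]
\Require Estimates $\hat P,\hat b$; samples per state $n$; discount factor $\g$
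\State $\hat A\gets I-\g\hat P$
\State $\hat C\gets\frac{\g^2}{n}\big(\diag(\hat P^\top\mathbf 1)-\hat P^\top\hat P\big)$
\State \Return the solution $\tilde v$ of $(\hat A^\top\hat A+\hat C)\tilde v=\hat A^\top\hat b$
\end{algorithmic}
\end{algorithm}

\subsection{Examples.}\label{sec:examples}

\paragraph{A chain with two outcomes.}
States $1$ and $2$ are absorbing. Each other state moves to $1$ or $2$ with probability $1/2$ each. The rewards are known and equal $1$, except that $b_2=0$. The naive residual $A\hat v-b$ vanishes at states $1$ and $2$. At a state $j\ge3$ it equals
\begin{equation}\label{eq:zeta}
\zeta_j=\g H\big(\hat P_{j1}-\tfrac12\big),\qquad \E\zeta_j=0,\qquad \nu:=\E\zeta_j^2=\g^2\delta^2/4 .
\end{equation}
Hence $\MSE(\varepsilon\hat v)=(1-\varepsilon)^2(N-1)+\varepsilon^2(N-2)\nu$. The best constant $\varepsilon$ removes at most a fraction $\nu$ of the naive error $(N-2)\nu$. On the other hand, taking $x=H\mathbf 1$ and $x=v$ in \eqref{eq:R} gives
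\begin{equation}\label{eq:starR}
\cR(P,b)\le\min\{1,(N-2)\nu\}.
\end{equation}
Thus, for $n\ge c_0H^2$, the error of the matrix shift is at most $1+c\delta$ for all $N$, while that of the scalar shift grows linearly in $N$. This is the instance of Theorem \ref{thm:gap}(b).

\paragraph{A chain with hidden signs.}
Let $K=\lceil2\g H\sqrt n\rceil$ and $J=\lceil2(n+2)^2/\g^2\rceil$. The parameters are signs $\chi\in\{\pm1\}^K$ and probabilities $\pi\in[0,1]^J$. There are three kinds of states.
\begin{itemize}
\item The $2K$ states $(k,\pm1)$, $1\le k\le K$, are absorbing and have reward $0$.
\item Two hubs $+$ and $-$ have rewards $1$ and $-1$. A hub draws $k$ uniformly. Then $+$ moves to $(k,\chi_k)$, while $-$ moves to $(k,-\chi_k)$.
\item There are $J$ entry states with reward $0$. The $j$-th moves to $+$ with probability $\pi_j$ and to $-$ otherwise.
\end{itemize}
The entry states penalize any difference between the values of the hubs. Someone who knows $\chi$ can offset the hub rewards cheaply by spreading a correction over all absorbing states. An estimator sees at most $2n$ of the signs and must concentrate the correction, which costs more. This family proves Theorem \ref{thm:threshold}.

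\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:form} and basic identities.}

\begin{proof}[Proof of Lemma \ref{lem:form}]
The $i$-th row of $\hat A$ has mean $a_i$ and covariance $C_i$. Hence $\E\|\hat Ax-\hat b\|^2=\|Ax-b\|^2+\|x\|_C^2+s$. With $y=Ax$, the first two terms are $\|y-b\|^2+y^\top Gy$. The minimum is at $y=(I+G)^{-1}b$ and equals $b^\top G(I+G)^{-1}b$.
\end{proof}

Fix $b$. To a transition matrix $P$ we attach
\[
Q=A^\top A+C,\qquad w=Q^{-1}A^\top b,\qquad r=Aw-b,\qquad R=R(P,b)=\|r\|^2+\|w\|_C^2 .
\]
Thus $w$ is the minimizer in \eqref{eq:R}. Objects attached to $P'$, $\bar P$ or $P^{(i)}$ carry the same decoration. The normal equation $A^\top r+Cw=0$ gives
\begin{equation}\label{eq:normal}
r^\top(Ax-b)+w^\top Cx=-b^\top r=R\quad\text{for all }x,\qquad \|w\|_Q^2=\|b\|^2-R .
\end{equation}
Let $P'$ be another transition matrix and $Z=A'-A$. Apply \eqref{eq:normal} to $P$ with $x=w'$, and to $P'$ with $x=w$. The result is
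\begin{equation}\label{eq:two}
R+r^\top Zw'+w^\top(C'-C)w'\;=\;r^\top r'+w^\top C'w'\;=\;R'-r'^\top Zw .
\end{equation}
Finally, $A^{-1}/H$ is a stochastic matrix, so
\begin{equation}\label{eq:sup}
\|x\|_\infty\le H\|Ax\|\le H\|x\|_Q .
\end{equation}
This inequality is the reason that no bound below depends on $N$.

\subsection{Leave-one-out estimates.}
The same estimates will be applied to the sampling distribution, the prior and the posterior. The following definition covers all three.

\begin{definition}\label{def:pert}
A random transition matrix $P'$ is an \emph{$m$-perturbation} of $P$ if its rows are independent and each $\xi_i=p_i'-p_i$ has mean zero and satisfies
\begin{equation}\label{eq:pert}
\E(\xi_i^\top x)^2\le\frac{x^\top\Sigma(p_i)x}{m},\qquad
\E\big[\|U^\top\xi_i\|^2(\xi_i^\top x)^2\big]\le\frac{36\,x^\top\Sigma(p_i)x}{m^2}
\end{equation}
for every vector $x$ and every matrix $U$ whose rows have norm at most one.
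\end{definition}

The property is preserved if $m$ is decreased or if a row of $P'$ is reset to its mean. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:pert}
\begin{itemize}
\item[(a)] $\hat P$ is an $n$-perturbation of $P$.
\item[(b)] Under $\Pi_m$, the matrix $P$ is an $m$-perturbation of $P^0$.
\item[(c)] Let $1\le m\le n$, draw $P$ from $\Pi_m$, and sample $\hat P$ from $P$. Put $\lambda=n/(m+n)$ and $\bar P=(1-\lambda)P^0+\lambda\hat P$. Then $\bar P$ is an $m$-perturbation of $P^0$. Conditionally on $P$, it is an $n$-perturbation of $(1-\lambda)P^0+\lambda P$.
\end{itemize}
\end{lemma}

For the rest of this subsection, $P'$ is an $m$-perturbation of $P$ with $c_0H^2\le m\le n$. Put
\[
\theta=H/\sqrt m,\qquad L=n/m,\qquad\text{so that}\quad \delta\le\theta\le c_0^{-1/2},\quad L\delta^2=\theta^2 .
\]
Let $z_i=-\g\xi_i$ be the $i$-th row of $Z=A'-A$. Let $P^{(i)}$ be $P'$ with row $i$ reset to $p_i$, and define
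\[
\rho_i=a_i^\top w^{(i)}-b_i,\qquad d_i=w'-w^{(i)},\qquad
\omega_i=\E\big[r_i'^2+\|w'\|_{C_i'}^2\big],\qquad \Omega=\sum_i\omega_i=\E R' .
\]
Let $D_i$ be $A'$ with row $i$ replaced by $(1-\g)e_i^\top$, which corresponds to making state $i$ absorbing. Set
\[
|y|_i=\|D_i^{-\top}y\|,\qquad \tau_i=|z_i|_i .
\]
The objects $w^{(i)}$, $\rho_i$ and $D_i$ are independent of row $i$ of $P'$.

Let $(A^\circ,Q^\circ)$ be either $(A',Q')$ or $(A^{(i)},Q^{(i)})$. By \eqref{eq:sup}, $\|D_ix\|^2\le\|A^\circ x\|^2+(1-\g)^2x_i^2\le2\|A^\circ x\|^2$. Moreover, $x^\top\Sigma(p)x\le\|x\|_\infty^2$ for every $p$. Hence, for all $x$ and $y$,
\begin{equation}\label{eq:dual}
|y^\top x|\le\sqrt2\,|y|_i\|A^\circ x\|\le\sqrt2\,|y|_i\|x\|_{Q^\circ},\qquad
\max\{\|x\|_{C_i},\|x\|_{C_i'}\}\le\delta\|x\|_{Q^\circ}.
\end{equation}

\begin{lemma}\label{lem:row}
Let $\E_i$ denote expectation over row $i$ of $P'$, and let $x$ depend only on the other rows. Then $\tau_i\le2H$, and
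\begin{gather}
\E_i\tau_i^2\le\theta^2,\qquad \E_i\tau_i^4\lesssim\theta^4,\qquad
\E_i(z_i^\top x)^2\le L\|x\|_{C_i}^2,\qquad \E_i\tau_i^2(z_i^\top x)^2\lesssim\theta^2L\|x\|_{C_i}^2,\label{eq:row1}\\
0\preceq C_i-\E C_i'\preceq\frac1mC_i,\qquad
\E_i|(C_i'-C_i)x|_i^2\lesssim\frac{\theta^2}{n}\|x\|_{C_i}^2 .\label{eq:row2}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $U=D_i^{-1}/H$ is stochastic, so its rows have norm at most one. Thus $\tau_i=\g H\|U^\top\xi_i\|\le H\|\xi_i\|_1\le2H$. The columns $u_k$ of $U$ satisfy $\sum_ku_k^\top\Sigma(p_i)u_k\le1$. Summing \eqref{eq:pert} over $x=u_k$ gives the first two bounds in \eqref{eq:row1}. The other two follow directly from \eqref{eq:pert}.

The first part of \eqref{eq:row2} follows from $\E\Sigma(p_i')=\Sigma(p_i)-\E\xi_i\xi_i^\top$. For the second, write $x^c=x-(p_i^\top x)\mathbf 1$ and let $\odot$ be the entrywise product. Then
\[
u_k^\top\big(\Sigma(p_i')-\Sigma(p_i)\big)x=\xi_i^\top(u_k^c\odot x^c)-(\xi_i^\top u_k)(\xi_i^\top x).
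\]
Square this, sum over $k$ and take the expectation. Since $\sum_k(u_k^c)_j^2\le4$ for each $j$, \eqref{eq:pert} bounds the result by $(8/m+72/m^2)\,x^\top\Sigma(p_i)x$. Multiplying by $\g^4H^2/n^2$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:loo}
For every $i$,
\begin{gather}
\E\|w^{(i)}\|_{C_i}^2\lesssim\omega_i,\qquad
\E\big[\tau_i^2\big(\rho_i^2+r_i'^2+\|d_i\|_{Q'}^2\big)\big]\lesssim\theta^2L\omega_i,\label{eq:loo1}\\
\E(z_i^\top d_i)^2\lesssim\theta^2L\omega_i,\qquad
\E\big[\|d_i\|_{C_i}^2+\|d_i\|_{C_i'}^2\big]\lesssim\theta^2\omega_i,\qquad
\E\|w'\|_{C_i}^2\lesssim\omega_i .\label{eq:loo2}
\end{gather}
\end{lemma}

\begin{proof}
Subtracting the normal equations of $P'$ and $P^{(i)}$ gives the two identities
\begin{align}
-Q'd_i&=a_i'\,z_i^\top w^{(i)}+\rho_iz_i+(C_i'-C_i)w^{(i)},\label{eq:d1}\\
-Q^{(i)}d_i&=a_i\,z_i^\top w'+r_i'z_i+(C_i'-C_i)w'.\label{eq:d2}
\end{align}
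Take the inner product of \eqref{eq:d1} with $d_i$. By \eqref{eq:dual} and $|a_i'^\top d_i|\le\|d_i\|_{Q'}$,
\[
\|d_i\|_{Q'}\le|z_i^\top w^{(i)}|+\sqrt2\,\tau_i|\rho_i|+\sqrt2\,|(C_i'-C_i)w^{(i)}|_i .
\]
Put $\alpha=\E\rho_i^2$ and $\beta=\E\|w^{(i)}\|_{C_i}^2$. Lemma \ref{lem:row} yields
\begin{equation}\label{eq:dbound}
\E\|d_i\|_{Q'}^2\lesssim L\beta+\theta^2\alpha,\qquad
\E\big[\tau_i^2\|d_i\|_{Q'}^2\big]\lesssim\theta^2(L\beta+\theta^2\alpha).
\end{equation}
In the second bound, the term with $C_i'-C_i$ is handled by $\tau_i\le2H$ and $H^2\le n$.

It remains to bound $\alpha$ and $\beta$. We have
\begin{equation}\label{eq:rr}
r_i'=\rho_i+z_i^\top w^{(i)}+a_i'^\top d_i .
\end{equation}
Hence $\alpha\lesssim\omega_i+L\beta+\theta^2\alpha$. For $c_0$ large, this gives $\alpha\lesssim\omega_i+L\beta$. Next, by \eqref{eq:row2}, \eqref{eq:dual} and \eqref{eq:dbound},
\[
\beta\le2\,\E\|w^{(i)}\|_{C_i'}^2\lesssim\omega_i+\delta^2\,\E\|d_i\|_{Q'}^2\lesssim\omega_i+\theta^2\beta .
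\]
For $c_0$ large, we conclude that $\beta\lesssim\omega_i$ and $\alpha\lesssim L\omega_i$. Now \eqref{eq:loo1} follows from \eqref{eq:row1}, \eqref{eq:dbound} and \eqref{eq:rr}. The first two bounds in \eqref{eq:loo2} follow from \eqref{eq:dual} and \eqref{eq:dbound}, and the third from $w'=w^{(i)}+d_i$.
\end{proof}

\begin{corollary}\label{cor:loo}
For every deterministic vector $y$,
\begin{equation}\label{eq:cor1}
\E\|Zw'\|^2\lesssim L\Omega,\qquad \|\E Zw'\|\lesssim\theta\sqrt{L\Omega},\qquad
|\E\,y^\top(C'-C)w'|\lesssim\theta\|y\|_C\sqrt\Omega .
\end{equation}
Moreover,
\begin{equation}\label{eq:cor2}
\big(1-O(\theta\sqrt L)\big)R\le\Omega\le(1+L)R .
\end{equation}
\end{corollary}

\begin{proof}
Write $z_i^\top w'=z_i^\top w^{(i)}+z_i^\top d_i$. The first term has mean zero and second moment $O(L\omega_i)$. The second has second moment $O(\theta^2L\omega_i)$. This proves the first two bounds. For the third, \eqref{eq:row2} and Lemma \ref{lem:loo} give
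\[
|\E\,y^\top(C_i'-C_i)w^{(i)}|\lesssim m^{-1}\|y\|_{C_i}\sqrt{\omega_i},\qquad
\E|y^\top(C_i'-C_i)d_i|\lesssim\theta\|y\|_{C_i}\sqrt{\omega_i}.
\]
Sum over $i$ using the Cauchy--Schwarz inequality.

For \eqref{eq:cor2}, first note that $\Omega\le\E[\|A'w-b\|^2+\|w\|_{C'}^2]\le\|r\|^2+(L+1)\|w\|_C^2$. Next, take expectations in the first equality of \eqref{eq:two}. Since $\E C'\preceq C$, Cauchy--Schwarz gives $\E[r^\top r'+w^\top C'w']\le\sqrt{R\Omega}$. With \eqref{eq:cor1} we obtain $R\le(1+O(\theta\sqrt L))\sqrt{R\Omega}$, which implies the lower bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}.}
We first bound the Bayes risk in terms of $\cR$ at the posterior mean. We then compare the posterior mean with the true model.

\begin{proof}
Let $\lambda$ and $\bar P$ be as in Lemma \ref{lem:pert}, and let $\bar b=(1-\lambda)b^0+\lambda\hat b$. Given the data, the rows and rewards are independent, with $p_i\sim\mathrm{Dirichlet}((m+n)\bar p_i)$ and $b_i\sim\mathcal N(\bar b_i,\sigma_i^2/(m+n))$. The posterior covariance of $p_i$ is $\Sigma(\bar p_i)/(m+n+1)$. Hence, for every $x$,
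\[
\E\big[\|Ax-b\|^2\mid\text{data}\big]
=\|\bar Ax-\bar b\|^2+\frac{n}{m+n+1}\|x\|_{\bar C}^2+\lambda s
\ge\frac{n}{m+n+1}\big(R(\bar P,\bar b)+s\big).
\]
The pair $(b,\bar b)$ is independent of $(P,\bar P)$. Both $b$ and $\bar b$ have mean $b^0$, and $\cov[\bar b]=\lambda\cov[b]$. Since $R(\bar P,\cdot)$ is a positive semidefinite quadratic form, $\E R(\bar P,\bar b)\ge\lambda\,\E R(\bar P,b)$. To prove \eqref{eq:low1}, it therefore suffices to show for each fixed $b$ that
\begin{equation}\label{eq:goal}
\bar\Omega\ge\big(1-O(\sqrt{m/n})\big)\Omega,\qquad\text{where now}\quad \Omega=\E R(P,b),\quad\bar\Omega=\E R(\bar P,b).
\end{equation}

Put $\Delta=A-\bar A$. The relation $(m+n)\bar A=mA^0+n\hat A$ gives $\Delta=(A-\hat A)+\frac mn(\bar A-A^0)$. Applying \eqref{eq:two} to the pair $(\bar P,P)$, we get
\begin{equation}\label{eq:three}
R-\bar R=\Big[\bar r^\top\Delta w+\bar w^\top(C-\bar C)w\Big]
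+r^\top(A-\hat A)\bar w+\frac mn\,r^\top(\bar A-A^0)\bar w .
\end{equation}
Each of the three terms is bounded by \eqref{eq:cor1}, under a different conditioning.

For the first term, condition on the data. Then $\bar r$ and $\bar w$ are fixed. By Lemma \ref{lem:pert}(b), $P$ is an $(m+n)$-perturbation of $\bar P$, and hence an $n$-perturbation. The conditional mean of the bracket is thus $O\big(\delta(\bar R\,\E[R\mid\text{data}])^{1/2}\big)$. By Cauchy--Schwarz, its mean is $O(\delta\sqrt{\Omega\bar\Omega})$.

For the second term, condition on $P$. Then $r$ is fixed. By Lemma \ref{lem:pert}(c), $\bar P$ is an $n$-perturbation of its conditional mean, with $Z=\lambda(\hat A-A)$ and $\lambda\ge1/2$. The conditional mean of this term is $O\big(\delta(R\,\E[\bar R\mid P])^{1/2}\big)$, so its mean is also $O(\delta\sqrt{\Omega\bar\Omega})$.

For the third term, do not condition. Since $\bar P$ is an $m$-perturbation of $P^0$, we have $\E\|(\bar A-A^0)\bar w\|^2\lesssim(n/m)\bar\Omega$. The mean of this term is therefore $O(\sqrt{m/n}\sqrt{\Omega\bar\Omega})$.

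Since $\delta\le\sqrt{m/n}$, we have shown that $|\Omega-\bar\Omega|\lesssim\sqrt{m/n}\sqrt{\Omega\bar\Omega}$. If $\bar\Omega<\Omega$, this gives \eqref{eq:goal}. Otherwise \eqref{eq:goal} is trivial.

For \eqref{eq:low2}, convexity in $b$ gives $\E R(P,b)\ge\E R(P,b^0)$. Now apply \eqref{eq:cor2} to the $m$-perturbation $P$ of $P^0$, and note that $\theta\sqrt L=H\sqrt n/m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}.}\label{sec:upperproof}
Here $m=n$, so $L=1$ and $\theta=\delta$. To obtain the leading constant one, we need to know how much of the noise in row $i$ remains in the fitted residual $r_i'$. The next lemma shows that the fraction is
\[
\kappa_i:=1-a_i^\top(Q^{(i)})^{-1}a_i=R(P^{(i)},e_i)\in[0,1],
\]
and that it is nearly deterministic. The equality here is \eqref{eq:normal} with $b=e_i$. Note that $\kappa_i$ is independent of row $i$.

\begin{lemma}\label{lem:kappa}
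Let $P'$ be an $n$-perturbation of $P$, with $n\ge c_0H^2$. Then
\[
\E\big(r_i'-\rho_i-\kappa_iz_i^\top w^{(i)}\big)^2\lesssim\delta^2\omega_i,\qquad \var(\kappa_i)\lesssim\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $q=(Q^{(i)})^{-1}a_i$, so that $\|q\|_{Q^{(i)}}\le1$. Substituting \eqref{eq:d2} into $r_i'=\rho_i+a_i^\top d_i+z_i^\top w'$ gives
\[
r_i'-\rho_i-\kappa_iz_i^\top w^{(i)}=\kappa_iz_i^\top d_i-r_i'\,q^\top z_i-q^\top(C_i'-C_i)w'.
\]
By \eqref{eq:dual}, the absolute value is at most $|z_i^\top d_i|+\sqrt2\,\tau_i|r_i'|+\delta(\|w'\|_{C_i}+\|w'\|_{C_i'})$. Lemma \ref{lem:loo} gives the first claim.

For the second claim, we show that $\var(R')\lesssim\delta^2$ for every $n$-perturbation $P'$ and every unit vector $b$. It then suffices to apply this to $P^{(i)}$ and $e_i$. By \eqref{eq:two} for the pair $(P^{(j)},P')$,
\[
R'-R^{(j)}=\rho_jz_j^\top w'+r_j'z_j^\top w^{(j)}+w'^\top(C_j'-C_j)w^{(j)} .
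\]
By \eqref{eq:normal}, $\|w'\|_{Q'}\le1$ and $\|w^{(j)}\|_{Q^{(j)}}\le1$. Hence \eqref{eq:dual} gives
\[
|R'-R^{(j)}|\le\sqrt2\,\tau_j(|\rho_j|+|r_j'|)+\sqrt2\,|(C_j'-C_j)w^{(j)}|_j .
\]
By \eqref{eq:row2} and \eqref{eq:loo1}, the second moment is $O(\delta^2\omega_j)$. The rows are independent and $R^{(j)}$ does not depend on row $j$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} therefore gives
\[
\var(R')\le\sum_j\E(R'-R^{(j)})^2\lesssim\delta^2\Omega\le\delta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $P'=\hat P$. Then $\E z_iz_i^\top=C_i$ exactly, and $\Omega\le2R$ by \eqref{eq:cor2}. Until Step 4 we assume that $\hat b=b$, so that $\tilde v=w'$. For a possibly random vector $y$, let $T(y)=\E[r'^\top Zy]$. Put
\[
S=\sum_i\E\big[\kappa_i\|w^{(i)}\|_{C_i}^2\big],\qquad 0\le S\lesssim R .
\]
In each summand $\E[r_i'z_i^\top y]$ of $T(y)$, replace $r_i'$ by $\rho_i+\kappa_iz_i^\top w^{(i)}$ using Lemma \ref{lem:kappa}. If $y=w'$, first replace $z_i^\top w'$ by $z_i^\top w^{(i)}$ using \eqref{eq:loo2}. The terms containing $\rho_i$ have mean zero. We obtain
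\begin{align}
T(w')&=S+O(\delta R),\label{eq:T1}\\
T(y)&=\sum_i\E\big[\kappa_i\,y^\top C_iw^{(i)}\big]+O\big(\delta\sqrt R\,\|y\|_C\big)\quad\text{for deterministic }y.\label{eq:T2}
\end{align}

\emph{Step 1: a formula for the error.}
Since $Aw'-b=r'-Zw'$,
\[
\MSE(\tilde v)=\E\|r'\|^2+\E\|Zw'\|^2-2T(w').
\]
By \eqref{eq:row2} and Lemma \ref{lem:loo}, both $\E(z_i^\top w')^2$ and $\E\|w'\|_{C_i'}^2$ equal $\E\|w^{(i)}\|_{C_i}^2+O(\delta\omega_i)$. So the first two terms add up to $\Omega+O(\delta R)$. Taking expectations in \eqref{eq:two} and using \eqref{eq:cor1} gives $\Omega=R+T(w)+O(\delta R)$. With \eqref{eq:T1},
\begin{equation}\label{eq:risk}
\MSE(\tilde v)=R+T(w)-2S+O(\delta R).
\end{equation}
Write $w=u+\mu$ with $\mu=\E w'$. We show that each of $T(u)$ and $T(\mu)$ is at most $S+O(\delta R)$.

\emph{Step 2: the term $T(u)$.}
By \eqref{eq:T2}, Cauchy--Schwarz and $0\le\kappa_i\le1$,
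\begin{equation}\label{eq:Tu}
T(u)\le\big(\sqrt S+O(\delta\sqrt R)\big)\|u\|_Q .
\end{equation}
The inner product of the normal equation $A'^\top r'+C'w'=0$ with $u$ reads
\[
0=u^\top Q(w'-w)+(Au)^\top Zw'+u^\top(C'-C)w'+r'^\top Zu .
\]
Taking expectations and using \eqref{eq:cor1}, we find $\|u\|_Q^2=T(u)+O(\delta\sqrt R\,\|u\|_Q)$. Together with \eqref{eq:Tu}, this gives $\|u\|_Q\le\sqrt S+O(\delta\sqrt R)$. Substituting back into \eqref{eq:Tu} yields $T(u)\le S+O(\delta R)$.

\emph{Step 3: the term $T(\mu)$.}
By \eqref{eq:loo2} and Jensen's inequality, $\|\mu\|_{C_i}^2\lesssim\omega_i$. Expanding $\|w^{(i)}-\mu\|_{C_i}^2\ge0$ gives
\[
\mu^\top C_iw^{(i)}\le\|w^{(i)}\|_{C_i}^2-\mu^\top C_i(w^{(i)}-\mu).
\]
By Lemma \ref{lem:loo} and $\var(\kappa_i)\lesssim\delta^2$,
\[
\E\big[\kappa_i\,\mu^\top C_i(w^{(i)}-\mu)\big]
=\cov\big(\kappa_i,\mu^\top C_iw^{(i)}\big)-\E[\kappa_i]\,\mu^\top C_i\E[d_i]=O(\delta\omega_i).
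\]
Now \eqref{eq:T2} gives $T(\mu)\le S+O(\delta R)$. In view of \eqref{eq:risk}, we have proved that for every $b$,
\begin{equation}\label{eq:known}
\E\|Aw'-b\|^2\le(1+O(\delta))R .
\end{equation}

\emph{Step 4: random rewards.}
Write $\tilde v=\Phi\hat b$, where the matrix $\Phi$ depends only on $\hat P$. Diagonalizing $\cov[\hat b]$ and using independence, we get
\begin{equation}\label{eq:noise}
\E\|A\Phi\hat b-b\|^2\le\E\|A\Phi b-b\|^2+s\sup_{\|f\|=1}\E\|A\Phi f\|^2 .
\end{equation}
The first term is bounded by \eqref{eq:known}. For the second, take the unit vector $f$ as the reward vector, so that $w'=\Phi f$ and $R\le1$. By \eqref{eq:normal}, $f^\top r'=-R'$. Hence
\[
\|Aw'\|^2=1+\|Aw'-f\|^2-2R'-2f^\top Zw' .
\]
By \eqref{eq:known}, \eqref{eq:cor1} and \eqref{eq:cor2}, the mean is at most $1+R-2R+O(\delta)\le1+O(\delta)$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}.}

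\begin{proof}
(a) Take $P'=\hat P$ as in Section \ref{sec:upperproof}, and first let $\hat b=b$. Then $\hat v=w'-A'^{-1}r'$, and
\[
A\hat v-b=-Z\hat v=-Zw'+ZA'^{-1}r' .
\]
By Corollary \ref{cor:loo}, $\E\|Zw'\|^2\lesssim R$. By \eqref{eq:dual}, $|z_i^\top A'^{-1}r'|\le\sqrt2\,\tau_i\|r'\|$. Outside coordinate $i$, the vector $r'$ agrees with $r^{(i)}+A'd_i$. Therefore
\[
\|r'\|\le|r_i'|+\sqrt{R^{(i)}}+\|d_i\|_{Q'} .
\]
The quantity $R^{(i)}$ is independent of row $i$, and $\E R^{(i)}\le2R$ by \eqref{eq:cor2}. Thus \eqref{eq:row1} and \eqref{eq:loo1} give $\E[\tau_i^2\|r'\|^2]\lesssim\delta^2R$. Summing over $i$, we obtain $\E\|A\hat v-b\|^2\lesssim(1+N\delta^2)R$.

In particular, $\E\|A\hat A^{-1}f\|^2\lesssim1+N\delta^2$ for every unit vector $f$. The case of random rewards now follows from \eqref{eq:noise} with $\Phi=\hat A^{-1}$.

(b) Take the chain with two outcomes from Section \ref{sec:examples}. Let $k=N-2\ge2$, and let $\bar\zeta$ be the average of the variables $\zeta_j$ in \eqref{eq:zeta}. Keeping only the coordinates $j\ge3$,
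\[
\min_\varepsilon\|\varepsilon A\hat v-b\|^2\ge\min_\varepsilon\sum_j\big(\varepsilon(1+\zeta_j)-1\big)^2\ge\frac{kX}{Y},
\qquad X=\sum_j(\zeta_j-\bar\zeta)^2,\quad Y=\sum_j(1+\zeta_j)^2,
\]
with the convention $0/0=0$. The $\zeta_j$ are independent, and each is a scaled sum of independent symmetric signs, so $\E\zeta_j^4\le3\nu^2$. Hence
\[
\E X=(k-1)\nu,\qquad \E X^2\le3k^2\nu^2,\qquad \E Y=k(1+\nu)\le5k/4 .
\]
By the Cauchy--Schwarz and H\"older inequalities,
\[
\E\frac{kX}{Y}\ge\frac{k(\E\sqrt X)^2}{\E Y}\ge\frac{k(\E X)^3}{\E X^2\,\E Y}\ge\frac{k\nu}{30}.
\]
By \eqref{eq:starR}, this is at least $\max\{1,k\nu\}\cR/30$. Since $k\nu\ge\g^2N\delta^2/8$, we have $\max\{1,k\nu\}\ge(1+\g^2N\delta^2)/9$. Finally, $\cR>0$ because $b^\top Gb=k\nu>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}.}

\begin{proof}
Take the chain with hidden signs from Section \ref{sec:examples}. Since $\g H\ge\sqrt n\ge1$, we have $K\le3\g H\sqrt n$.

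We first bound $\cR$ for arbitrary $\chi$ and $\pi$. Let $x$ vanish at the hubs and entry states, and put $x_{(k,\chi_k)}=-1/\g$ and $x_{(k,-\chi_k)}=1/\g$. This vector is constant on the support of each row of $P$, so $\|x\|_C=0$. Its residual vanishes at the hubs and entry states, and has absolute value $1/(\g H)$ at each absorbing state. Thus
\[
\cR(P,b)\le\frac{2K}{\g^2H^2}\le\frac{6\sqrt n}{\g H}.
\]

Now draw all $\chi_k$ and $\pi_j$ independently and uniformly, and condition on the data. The samples from the hubs reveal $\chi_k$ for $k$ in a set $\mathcal K$ with $|\mathcal K|\le2n$. The other signs remain uniform. Each $\pi_j$ has a Beta posterior whose parameters are at least one and add up to $n+2$. Its variance is at least
\[
\frac{n+1}{(n+2)^2(n+3)}\ge\frac1{2(n+2)^2}.
\]

Fix any $x$, and let $\ell$ be the posterior mean of $\|Ax-b\|^2$. By the choice of $J$, the entry states contribute at least $(x_+-x_-)^2$ to $\ell$. The hubs contribute at least $e^2/2$, where $e$ is the posterior mean of the difference of their residuals:
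\begin{equation}\label{eq:e}
e=(x_+-x_-)-\frac\g K\sum_{k\in\mathcal K}\chi_k\big(x_{(k,1)}-x_{(k,-1)}\big)-2 .
\end{equation}
Adding the absorbing states,
\[
\ell\ge(x_+-x_-)^2+\frac{e^2}{2}+\frac1{H^2}\sum_{k\in\mathcal K}\big(x_{(k,1)}^2+x_{(k,-1)}^2\big).
\]
Solve \eqref{eq:e} for the constant $2$ and apply Cauchy--Schwarz. This gives
\[
4\le\Big(1+2+\frac{4n\g^2H^2}{K^2}\Big)\ell\le4\ell .
\]
So every estimator has Bayes risk at least one, and hence error at least one for some $(\chi,\pi)$.
\end{proof}

\appendix
\section{Moment Conditions for the Random Rows.}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
In each case the rows are independent, so we consider one row. Suppose that it can be written as
\[
\xi=\sum_kW_k(e_{Y_k}-p),
\]
where the $Y_k$ are independent draws from $p$, and the weights $W_k\ge0$ are independent of the draws and satisfy $\sum_kW_k\le1$. Put $V=x^\top\Sigma(p)x$, $f_k=x^\top(e_{Y_k}-p)$ and $g_k=U^\top(e_{Y_k}-p)$. These variables are centered, with $\E f_k^2=V$, $\E\|g_k\|^2\le1$ and $\|g_k\|\le2$. Therefore $\E[(\xi^\top x)^2\mid W]=\|W\|^2V$, and
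\begin{align*}
\E\big[\|U^\top\xi\|^2(\xi^\top x)^2\mid W\big]
&=\sum_{k\ne l}W_k^2W_l^2\big(V\,\E\|g_1\|^2+2\|\E f_1g_1\|^2\big)+\sum_kW_k^4\,\E\big[f_1^2\|g_1\|^2\big]\\
&\le4\|W\|^4V .
\end{align*}
So \eqref{eq:pert} holds whenever
\begin{equation}\label{eq:W}
\E\|W\|^2\le1/m,\qquad \E\|W\|^4\le9/m^2 .
\end{equation}

(a) Take $W_1=\dots=W_n=1/n$, for which $\|W\|^2=1/n$.

(b) We use two classical facts. First, a $\mathrm{Dirichlet}(mp)$ vector has the law of $\sum_kW_ke_{Y_k}$, where $W_k=\beta_k\prod_{l<k}(1-\beta_l)$ and the $\beta_k$ are independent $\mathrm{Beta}(1,m)$ variables \cite{Seth}. Second, let $J_1,J_2,\dots$ be conditionally independent draws from $W$, and partition $\{1,\dots,t\}$ according to equal labels. A given partition with block sizes $t_1,\dots,t_l$ then has probability
\[
\frac{m^l\prod_j(t_j-1)!}{m(m+1)\cdots(m+t-1)};
\]
see \cite[Chapter 3]{Pitman}. In particular,
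\begin{gather*}
\mathbb P(J_1=J_2)=\frac1{m+1},\qquad \mathbb P(J_1=J_2=J_3)\le\frac2{m^2},\\
\mathbb P(J_1=J_2,\ J_3=J_4)=\frac{m+6}{(m+1)(m+2)(m+3)}\le\frac1{m^2}.
\end{gather*}
The first and last probabilities equal $\E\|W\|^2$ and $\E\|W\|^4$, which proves \eqref{eq:W}.

(c) Represent $p_i$ as in (b) with $p=p_i^0$. The $n$ samples can be realized as $Y_{J_1},\dots,Y_{J_n}$. Then $\bar p_i-p_i^0$ has the required form, with weights $\bar W_k=\frac\lambda n\#\{j\le n:J_j=k\}$. We have
\[
\|\bar W\|^2=\lambda^2\Big(\frac1n+X\Big),\qquad X=\frac1{n^2}\sum_{j\ne l}\mathbf 1\{J_j=J_l\}.
\]
This gives $\E\|\bar W\|^2=\lambda/(m+1)\le1/m$. In the expansion of $X^2$, at most $2n^2$ terms involve the same unordered pair twice, and each of these events has probability at most $1/m$. Every other event has probability at most $2/m^2$. Hence $\E X^2\le2/(n^2m)+2/m^2\le4/m^2$, and $\E\|\bar W\|^4\le(1/n+2/m)^2\le9/m^2$. This proves \eqref{eq:W}.

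Conditionally on $P$, the centered row of $\bar P$ is $\lambda(\hat p_i-p_i)$. The last claim follows from (a) and the inequality $\Sigma((1-\lambda)p_i^0+\lambda p_i)\succeq\lambda\Sigma(p_i)$, which holds because variance is concave in the distribution.
\end{proof}

\end{document}
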